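# Doubling the order of convergence in a generalized predictor–corrector method

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor–corrector method for linear programming is analyzed in which only the primal variables are corrected. The method starts from a strictly feasible point near the central path, needs no nondegeneracy assumption, and keeps the $O(\sqrt n\log(\mu_0/\epsilon))$ bound on the number of matrix factorizations. With $r$ corrections the duality gap converges with Q-order $2r+3$, and asymptotically an iteration uses one factorization and $r+2$ back-solves. Mehrotra's method has order $r+2$ with two factorizations and the same number of back-solves. If centering is postponed, the primal objective error converges with Q-order $2s+1$ using $s+o(1)$ back-solves per factorization on average, compared with $s+1$ for known high-order methods.

Lower bounds are proved for deterministic feasible path-following methods that access the constraint matrix only through back-solves. They concern estimates that are uniform over a family of problems whose dimension is proportional to the total number of back-solves. In this model the order $2s+1$ is optimal, and methods that keep both the primal and the dual solution up to date cannot exceed $s+1$.

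*Keywords:* Linear programming; Interior point methods; Multiple corrections; Order of convergence; Oracle lower bounds

## 1. Introduction

This paper studies the order of convergence that a path-following method for linear programming can obtain by reusing one matrix factorization. Mehrotra [3] proved that a predictor step, $r$ corrections with the same Jacobian, and a centering step give Q-order $r+2$. This takes two factorizations and $r+2$ back-solves. We show that a different correction gives Q-order $2r+3$ with one factorization and $r+2$ back-solves. As in [3], we start near the central path and work in exact arithmetic.

The result of [3] extends the quadratic convergence of the Mizuno–Todd–Ye method, proved in [2, 17]. Wright and Zhang [15] obtained superquadratic convergence by reusing factors. Stoer, Wechs and Mizuno [12] and Zhao and Sun [18] obtained order $s+1$ from expansions of order $s$. Potra and Stoer [9] gave polynomial methods of order $s+1$ that use one factorization and $s$ back-solves per iteration. These results also cover infeasible starts and linear complementarity problems with a strictly complementary solution. A recent extension to semidefinite programming, under a regularity condition, has order $(s+1)/\rho$ for a reparametrization exponent $\rho\ge1$ [5].

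To our knowledge, $s+1$ is the highest order known for linear programming from $s$ back-solves with the Newton matrix of a path-following iterate. With every back-solve counted, our order for the duality gap is $2s-1$, which is larger whenever at least one correction is made. A variant that centers less and less often has order $2s+1$ for the primal objective error, for every $s\ge1$, with $s+o(1)$ back-solves per factorization on average.

The gain has a simple source. A primal–dual correction reduces two residuals at once, each by a factor $O(\mu)$. A correction of the primal residual alone reduces it by a factor $O(\mu^2)$. The dual solution need not be corrected at all, because the centering step recovers it from the next factorization.

Several ingredients come from earlier work. The centering step is that of Roos and Vial [10], and superlinear convergence with a one-sided scaling appears in Nesterov and Tunçel [8]. Our corrections are alternating projections, whose rate is governed by the angle between two subspaces [1]. Second-order behavior of the scaled projection matrix was used by Tapia and Zhang [13] to identify an optimal basis. We estimate the optimal partition as in the finite termination procedures of Ye [16] and Mehrotra and Ye [4], and we use lifting estimates of the kind found in Vavasis and Ye [14]. The procedures in [4, 14, 16] reach an exact solution by factoring additional matrices built from the estimated partition. They therefore answer a different question from the one considered here.

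We also prove lower bounds for deterministic feasible methods that follow the central path and see the constraint matrix only through back-solves. On a family of problems of sufficiently large dimension, no such method has a uniform guarantee of order above $2s+1$, even with unlimited memory. If it keeps both solutions up to date, the limit is $s+1$. The proof uses the resisting oracle technique of Nemirovsky and Yudin [6, 7].

Section 2 describes the method and collects background. Section 3 analyzes the corrections, and Section 4 derives the convergence theorems. Section 5 contains the lower bounds.

## 2. Background for the analysis

### 2.1. Optimal solutions and the central path

Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider

$$\text{(LP)}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(LD)}\quad\max\{b^Tz: A^Tz+y=c,\ y\ge0\}.$$

We assume that there is a feasible pair $(x,y)$ with $x>0$ and $y>0$. We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. The central path consists of the feasible pairs $(x(\mu),y(\mu))$ with $X(\mu)y(\mu)=\mu e$. Any two feasible pairs satisfy $(x-x')^T(y-y')=0$, that is,

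$$x^Ty'+x'^Ty=x^Ty+x'^Ty'.\tag{1}$$

Fix a strictly complementary optimal pair $(x^*,y^*)$, which exists for every such problem [11]. Let $B=\{j:x_j^*>0\}$ and $N=\{i:y_i^*>0\}$. We assume that both sets are nonempty, since otherwise $b=0$ or $c\in\operatorname{range}(A^T)$. The primal and dual objective errors are

$$\Delta_P(x)=y^{*T}x,\qquad\Delta_D(y)=x^{*T}y,$$

and their sum is the gap $x^Ty$. With $A_B^+$ denoting the pseudoinverse, define

$$H=A_B^+A_N,\qquad\kappa=\max\{1,\|H\|\},\qquad\xi=\min_i\,(x_i^*+y_i^*),$$

$$\omega=4n^2\kappa/\xi^2,\qquad K=\max\{1,\,128\sqrt n\,\omega\}.$$

These constants appear only in the analysis. A positive sequence $a_l\to0$ has Q-order at least $q$ if $a_{l+1}=O(a_l^q)$.

### 2.2. A predictor–corrector method with primal corrections

For a positive diagonal matrix $D$, every $g\in\mathbb R^n$ has a unique decomposition

$$g=d+D^2f,\qquad d\in\operatorname{null}(A),\quad f\in\operatorname{range}(A^T).\tag{2}$$

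Given a factorization of $AD^2A^T$, computing (2) takes one back-solve, which we call a *solve*. The Newton systems of [3] are the case $D^2=XY^{-1}$. We use $D=X$. One solve then applies the orthogonal projector $P_x$ onto $\operatorname{null}(AX)$ to a vector.

For feasible $x>0$ and $\mu>0$ put

$$p=P_x(e-Xc/\mu),\qquad\delta(x,\mu)=\|p\|,\qquad\hat x=X(e+p),\qquad\hat y=\mu X^{-1}(e-p).\tag{3}$$

We call $(\hat x,\hat y)$ the *centered pair*. The method is given $r\ge0$ and a starting point with $\delta(x^0,\mu_0)\le1/2$.

The method runs in *cycles*. A cycle begins with a point $(x,\mu)$ satisfying $\delta(x,\mu)\le1/2$, the factorization of $AX^2A^T$, and the centered pair (3). It sets

$$\hat\mu=\mu,\qquad u=\hat x,\qquad\hat N=\{i:\hat x_i\le\hat y_i\}.$$

Let $E$ be the diagonal matrix with ones in the positions $\hat N$ and zeros elsewhere. The quantities $\hat x,\hat y,\hat\mu,E$ stay fixed during the cycle. A cycle of length $t$ makes $t$ *fast steps* and then centers.

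#### 2.2.1. The predictor and the corrections

A fast step puts $u^0=u$ and computes

$$u^{k+1}=u^k-XP_xEX^{-1}u^k,\qquad k=0,\dots,r.\tag{4}$$

The update with $k=0$ is the predictor, and the others are the $r$ corrections. Each $u^k$ satisfies $Au^k=b$, but it may have negative components.

#### 2.2.2. The new iterate

Let $u^+=u^{r+1}$ and

$$\mu^+=\max\{8\hat\mu\|\hat X^{-1}Eu^+\|,\ \mu^{2r+3}\},\qquad\theta^+=\mu^+/\hat\mu,\qquad x^+=(1-\theta^+)u^++\theta^+\hat x.\tag{5}$$

If $\mu^+>\mu/2$ or $x^+\not>0$, the cycle is *rejected* at once. Otherwise $(x,u,\mu)$ is replaced by $(x^+,u^+,\mu^+)$, and $AX^2A^T$ is factored at the new point.

#### 2.2.3. Centering

After $t$ fast steps, one solve computes $p$ at the current $(x,\mu)$. If $\|p\|\le1/2$, the cycle is *accepted* and the next one begins there. Otherwise the cycle is rejected. After any rejection we set

$$x=\hat x,\qquad\mu=\Big(1-\frac1{6\sqrt n}\Big)\hat\mu,\tag{6}$$

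factor $AX^2A^T$, compute (3), and begin the next cycle.

We consider two rules for the cycle length.

- **Rule (a).** Every cycle has length 1.
- **Rule (b).** The first cycle, and any cycle after a rejection, has length 1. An accepted cycle of length $t$ is followed by a cycle of length $t+1$.

**Remark 1.** An accepted cycle of length $t$ costs $t$ factorizations and $t(r+1)+1$ solves. Under rule (a) it thus consists of a predictor, $r$ corrections and a centering step. The centering step shares its factorization with the next predictor.

**Remark 2.** No dual solution is computed inside a cycle. The second term of the maximum in (5) only keeps $\mu^+$ positive when $Eu^+=0$.

### 2.3. Known properties of the centering step

The following facts are essentially those of Roos and Vial [10]. We include the short proof to fix the constants.

**Lemma 3.** *Let $x>0$ be feasible and let $\mu>0$.*

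*(i) $\delta(x,\mu)=\min\{\|e-Xy/\mu\|:y\in c+\operatorname{range}(A^T)\}$.*

*(ii) If $\delta(x,\mu)\le1/2$, then $(\hat x,\hat y)$ is a positive feasible pair, and*

$$\hat x_i\hat y_i=\mu(1-p_i^2)\in[\tfrac34\mu,\ \mu]\quad\text{for all }i.$$

*(iii) In that case $\delta(\hat x,(1-\alpha)\mu)\le1/2$ for $\alpha=1/(6\sqrt n)$.*

**Proof.** The vectors $e-Xy/\mu$ in (i) fill the affine space $e-Xc/\mu+\operatorname{range}(XA^T)$. Its shortest element is $p$, which corresponds to $y=\hat y$. This proves (i), and (ii) follows because $AXp=0$. For (iii), use $\hat y$ in (i) to get

$$\delta(\hat x,(1-\alpha)\mu)\le\frac{\|p\|^2+\alpha\sqrt n}{1-\alpha}\le\frac{1/4+1/6}{5/6}=\frac12.\qquad\square$$

In particular, the method is well defined.

## 3. Properties of the primal corrections

The main result of this section describes a cycle that begins with a small value of $\mu$.

**Theorem 4.** *Suppose that a cycle of any length begins with $K\hat\mu\le1/2$. Then $\hat N=N$ and the cycle is accepted. Each of its fast steps satisfies*

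$$\mu^+\le\mu\,(K\mu)^{2r+2},\qquad\delta(x^+,\mu^+)\le\tfrac12,\qquad\tfrac78\theta^+\hat x_N\le x_N^+\le\tfrac98\theta^+\hat x_N.\tag{7}$$

Three auxiliary results are needed. Proposition 5 bounds the components of the centered pair. Lemma 6 shows that one solve contracts the primal residual by the square of a small quantity. Proposition 7 supplies a dual direction that certifies the centrality of $x^+$. The method never computes this direction.

**Proposition 5.** *The centered pair of a cycle satisfies*

$$\|\hat x_N\|_1\le\frac{n\hat\mu}{\xi},\qquad\|\hat y_B\|_1\le\frac{n\hat\mu}{\xi},\qquad\hat x_B\ge\frac{3\xi}{4n}e,\qquad\hat y_N\ge\frac{3\xi}{4n}e.$$

*If $\omega\hat\mu<3$, then $\hat N=N$.*

**Proof.** By (1), $y^{*T}\hat x+x^{*T}\hat y=\hat x^T\hat y\le n\hat\mu$, which gives the first two bounds. The other two follow from $\hat x_i\hat y_i\ge3\hat\mu/4$. If $\omega\hat\mu<3$, then $n\hat\mu/\xi<3\xi/(4n)$. Hence $\hat x_i<\hat y_i$ on $N$ and $\hat x_j>\hat y_j$ on $B$. $\square$

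**Lemma 6.** *Let $\hat N=N$, $x>0$ and $Au^0=b$, and let $\gamma\ge\|X_B^{-1}HX_N\|$. Put $v^k=X_N^{-1}u_N^k$. Then the iteration (4) satisfies*

$$\|v^{k+1}\|\le\gamma^2\|v^k\|,\qquad\|X_B^{-1}(u^{k+1}-u^k)_B\|\le\gamma\|v^k\|.$$

**Proof.** Order the coordinates as $(B,N)$. Define $Mv=(P_x(0,v))_N$, so that $M$ is symmetric and $0\preceq M\preceq I$. By (4), $v^{k+1}=(I-M)v^k$. Let

$$V=\{v:A_NX_Nv\in\operatorname{range}(A_B)\}.$$

The $N$-part of any vector in $\operatorname{null}(AX)$ belongs to $V$, so $M$ maps $V$ into itself. Also $v^k\in V$, because $A_Nu_N^k=A_B(x_B^*-u_B^k)$.

Take a nonzero $v\in V$. The vector $\ell=(-X_B^{-1}HX_Nv,\ v)$ lies in $\operatorname{null}(AX)$, and $\|\ell\|^2\le(1+\gamma^2)\|v\|^2$. Therefore

$$v^TMv=\|P_x(0,v)\|^2\ge\frac{(\ell^T(0,v))^2}{\|\ell\|^2}\ge\frac{\|v\|^2}{1+\gamma^2}.$$

The eigenvalues of $I-M$ on $V$ thus lie in $[0,\gamma^2]$, which proves the first inequality. The second follows from

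$$\|(P_x(0,v))_B\|^2=v^T(M-M^2)v\le v^T(I-M)v\le\gamma^2\|v\|^2.\qquad\square$$

**Proposition 7.** *There is an $f\in\operatorname{range}(A^T)$ with $f_B=\hat y_B$ and $\|\hat Y_N^{-1}f_N\|\le\omega\hat\mu/3$.*

**Proof.** The vector $\hat y-y^*$ lies in $\operatorname{range}(A^T)$ and has $B$-part $\hat y_B$. Hence $\hat y_B\in\operatorname{range}(A_B^T)$. The vector $f=A^T(A_B^T)^+\hat y_B$ then has $f_B=\hat y_B$ and $f_N=H^T\hat y_B$. Proposition 5 gives

$$\|\hat Y_N^{-1}f_N\|\le\frac{4n}{3\xi}\,\kappa\,\frac{n\hat\mu}{\xi}=\frac{\omega\hat\mu}3.\qquad\square$$

**Proof of Theorem 4.** The hypothesis gives $\omega\hat\mu\le1/256$, so $\hat N=N$ by Proposition 5. Write $\theta=\mu/\hat\mu$. We show by induction that each fast step begins with

$$\tfrac23\hat x_B\le x_B\le2\hat x_B,\qquad\tfrac23\theta\hat x_N\le x_N\le2\theta\hat x_N,\tag{8}$$

$$\|\hat X_N^{-1}u_N\|\le\sqrt n\,\theta,\qquad\|\hat X_B^{-1}(u-\hat x)_B\|\le8\sqrt n\,\omega(\hat\mu-\mu).\tag{9}$$

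At the first step $\theta=1$, $u=\hat x$, and $\hat x=X(e+p)$ with $\|p\|\le1/2$. So (8) and (9) hold.

Now assume (8) and (9). Proposition 5 gives $x_N\le(2n\mu/\xi)e$ and $x_B\ge(\xi/(2n))e$. Lemma 6 therefore applies with $\gamma=\omega\mu$. Moreover $\|v^0\|\le\frac32\sqrt n$. Using (8) to return to the scaling $\hat X$, we obtain

$$\|\hat X_N^{-1}u_N^+\|\le3\sqrt n\,\theta\,(\omega\mu)^{2r+2},\tag{10}$$

$$\|\hat X_B^{-1}(u^+-u)_B\|\le\frac{3\sqrt n\,\gamma}{1-\gamma^2}\le4\sqrt n\,\omega\mu.\tag{11}$$

By (5), (10) and the definition of $K$,

$$\mu^+\le\max\{24\sqrt n\,\mu(\omega\mu)^{2r+2},\ \mu^{2r+3}\}\le\mu(K\mu)^{2r+2}\le\mu/4.$$

The definition of $\mu^+$ gives $\|\hat X_N^{-1}u_N^+\|\le\theta^+/8$. Since $\mu\le2(\mu-\mu^+)$, inequality (11) preserves the second bound in (9). Thus (9) holds after the step. In particular,

$$\|\hat X_B^{-1}(u^+-\hat x)_B\|\le8\sqrt n\,\omega\hat\mu\le1/32.$$

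It follows from (5) that

$$x_B^+=\hat X_B(e+a_B),\qquad x_N^+=\theta^+\hat X_N(e+a_N),\qquad\|a_B\|\le\tfrac1{32},\quad\|a_N\|\le\tfrac18.$$

Hence $x^+$ is positive and feasible, (8) holds after the step, and the last assertion of (7) is proved.

It remains to bound $\delta(x^+,\mu^+)$. Take $f$ from Proposition 7 and put $y^+=\hat y-(1-\theta^+)f$. Then

$$y_B^+=\theta^+\hat y_B,\qquad y_N^+=\hat Y_N(e+a_N'),\qquad\|a_N'\|\le1/768.$$

Set $a_B'=0$, and let $p$ be the vector that produced the centered pair. For every $i$,

$$x_i^+y_i^+/\mu^+=(1-p_i^2)(1+a_i)(1+a_i').$$

Lemma 3(i) now gives

$$\delta(x^+,\mu^+)\le\|p\|^2+\|a\|+\|a'\|+\|a\|\,\|a'\|\le\tfrac14+\tfrac5{32}+\tfrac2{768}<\tfrac12.$$

All tests of Section 2.2 are passed, so the cycle is accepted. $\square$

## 4. Asymptotic convergence results

We first show that rejected cycles do not affect the usual complexity bound.

**Theorem 8.** *Let $0<\epsilon<\mu_0$. Under either rule, the method finds a feasible pair with gap at most $n\epsilon$ after $O(1+\sqrt n\log(\mu_0/\epsilon))$ factorizations. Each factorization is used for at most $r+2$ solves.*

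**Proof.** An accepted cycle of length $t$ multiplies $\mu$ by at most $2^{-t}$. A rejected cycle multiplies it by $1-1/(6\sqrt n)$.

Consider the cycles that begin with $\mu>\epsilon$. Leaving out the last one, the accepted cycles have total length $F\le\log_2(\mu_0/\epsilon)$, and the number of rejected cycles is $R\le6\sqrt n\ln(\mu_0/\epsilon)$. There are therefore at most $F+R+1$ cycles in all.

A cycle of length $t$ uses at most $t+1$ factorizations. If $t>1$, then $t-1$ is the length of the preceding cycle, which was accepted. Including the initial factorization, the total is at most $1+2(F+R+1)+F$. The final centered pair has gap at most $n\epsilon$ by Lemma 3(ii). Each factorization serves at most one centering solve and one application of (4). $\square$

The next theorem is the main result of the paper.

**Theorem 9.** *Let the assumptions of Section 2.1 hold, let $\delta(x^0,\mu_0)\le1/2$, and let $r\ge0$. Under either rule, all but finitely many cycles are accepted.*

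*(i) Under rule (a), let $(\hat x^l,\hat y^l)$ be the centered pair of cycle $l$. The gap $(\hat x^l)^T\hat y^l$ and each product $\hat x_i^l\hat y_i^l$ converge to zero with Q-order at least $2r+3$. Every sufficiently late cycle uses one factorization and $r+2$ solves.*

*(ii) Under rule (b), put $s=r+1$, and let $x^l$ be the successive iterates of the accepted cycles. Then $\Delta_P(x^l)$ converges to zero with Q-order at least $2s+1$. Computing the first $l$ iterates takes $l+O(1)$ factorizations and $sl+O(\sqrt l)$ solves.*

**Proof.** By Theorem 8, some cycle begins with $K\mu\le1/2$. By Theorem 4, this cycle and all later ones are accepted, and consecutive fast steps satisfy

$$K\mu_{l+1}\le(K\mu_l)^{2r+3}.\tag{12}$$

Under rule (a) we have $\frac34\mu_l\le\hat x_i^l\hat y_i^l\le\mu_l$ by Lemma 3(ii). Part (i) follows from (12) and Remark 1.

For (ii), we show that $\Delta_P(x^l)$ is bounded above and below by constant multiples of $\mu_l$. Let $(\bar x,\bar y)$ be the centered pair of the first cycle, and let $(\hat x,\hat y)$ be that of a later cycle. By (1), $\bar x^T\hat y\le2n\mu_0$. Hence

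$$\hat x_i\ge\frac{3\hat\mu}{4\hat y_i}\ge\frac{3\hat\mu\,\bar x_i}{8n\mu_0}.$$

Also $\Delta_P(\hat x)\le n\hat\mu$. Since $\Delta_P(x)=y_N^{*T}x_N$, the last part of (7) gives

$$\frac{21\,\Delta_P(\bar x)}{64\,n\mu_0}\,\mu^+\le\Delta_P(x^+)\le\frac98\,n\mu^+.\tag{13}$$

Here $\Delta_P(\bar x)>0$. The order now follows from (12), because $2r+3=2s+1$. The late cycle lengths increase by one each time. So $l$ fast steps fall into $O(\sqrt l)$ cycles, and each cycle has one centering solve. $\square$

Under rule (b) a dual solution is available at the end of each cycle, with gap at most $n\mu_l$.

Mehrotra [3, Corollary 19] showed that, asymptotically, corrections alone solve the problem. His estimate gains a factor $O(\mu)$ per correction. For the primal problem we gain a factor $O(\mu^2)$.

**Corollary 10.** *Suppose that a cycle begins with $K\hat\mu\le1/2$ and that (4) is continued indefinitely in its first fast step. Then $u^k$ converges to an optimal solution of (LP) with support $B$. Each solve multiplies $\|X_N^{-1}u_N^k\|$ by at most $(\omega\hat\mu)^2$.*

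**Proof.** Apply Lemma 6 with $\gamma=\omega\hat\mu$. It shows that $u_N^k\to0$ at the stated rate and that the changes in $u_B^k$ are summable. The bound (11) holds for every $r$, so the limit satisfies $u_B\ge\frac{31}{32}\hat x_B$. The limit is therefore feasible and complementary to $y^*$. $\square$

## 5. Limits on the order of convergence

Let $n=2m$, $B=\{1,\dots,m\}$ and $N=\{m+1,\dots,n\}$. For $\mu_0>0$ and $H\in\mathbb R^{m\times m}$ with $\|H\|\le m$, let $\mathrm{LP}(H,\mu_0)$ be the problem with

$$A=[\,I\ \ H\,],\qquad x^0=(e,\mu_0e),\qquad c=y^0=(\mu_0e,e),\qquad b=Ax^0.$$

The pair $(x^0,y^0)$ lies on the central path. If $\mu_0m^{3/2}\le1/2$, the problem has the optimal pair

$$x^*=(e+\mu_0He,\ 0),\qquad y^*=(0,\ e-\mu_0H^Te),\tag{14}$$

and the nonzero components of this pair lie in $[\frac12,\frac32]$. These problems are thus nondegenerate, with $\xi\ge1/2$ and $\kappa\le m$.

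A *black-box method* knows $m$, $\mu_0$, $x^0$ and $y^0$. It is not given $H$ or $b$, and learns about them only through solves (2). In iteration $t=1,\dots,T$ it presents a pair $(x,y)$ and chooses a scaling $D_t$. It then makes $s_t$ solves, with arbitrary right-hand sides and with any of the scalings $D_1,\dots,D_t$. At the end it presents a final pair. Every choice may depend, deterministically, on all earlier answers.

Fix $\Gamma\ge1$. A run is *one-sided* if all presented pairs are feasible and, for each $t$, there is a $\mu_t\in(0,\mu_0]$ with

$$\Gamma^{-1}x(\mu_t)\le D_te\le\Gamma x(\mu_t),\qquad\min\{\Delta_P(x),\Delta_D(y)\}\le\Gamma\mu_t,\tag{15}$$

where $(x,y)$ is the pair presented in iteration $t$. The run is *two-sided* if (15) holds with the maximum in place of the minimum. Multiplying $D_t$ by a scalar does not change the information in (2), so the normalization in (15) is harmless.

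These definitions cover the usual scalings. Let $(x,y)$ be a feasible pair with $\|Xy/\mu-e\|_\infty\le1/2$. By (1), the ratios $x_i/x_i(\mu)$ and $y_i/y_i(\mu)$ are at most $5n/2$, and hence $x_i/x_i(\mu)\ge1/(5n)$. Both $D=X$ and $D=(\mu XY^{-1})^{1/2}$ then satisfy (15) with $\Gamma=8n$. In particular, a run of the method of [3] is two-sided.

**Theorem 11.** *Let $s_1,\dots,s_T$ be positive integers with sum $S$. Let $m\ge7S+8$, $C=24n^2\Gamma^3$ and $0<\mu_0\le1/C$. For every black-box method there is an $H$ with $\|H\|\le m$ for which the final pair $(x,y)$ on $\mathrm{LP}(H,\mu_0)$ has the following properties.*

*(i) If the run is one-sided, then*

$$\min\{\Delta_P(x),\Delta_D(y)\}\ge(\mu_0/C)^{\prod_t(2s_t+1)}.$$

*(ii) If the run is two-sided, then*

$$x^Ty\ge(\mu_0/C)^{\prod_t(s_t+1)}.$$

We build $H$ while answering the solves, together with two unit vectors that measure the remaining primal and dual errors. Lemma 12 shows that the answers are consistent and that these vectors bound the errors from below. Lemma 13 limits the progress made in one solve. Proposition 14 relates that limit to $\mu_t$.

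**The construction.** For a matrix $H$, the answer to a solve $(D,g)$ is $d=(-Hu,u)$ and $f=(w,H^Tw)$, where $u,w\in\mathbb R^m$ satisfy

$$g_B=-Hu+D_B^2w,\qquad g_N=u+D_N^2H^Tw.\tag{16}$$

Start with $H_0=0$ and $\varphi_0=\psi_0=e/\sqrt m$. Step $k=1,\dots,S$ handles the $k$th solve. Step $S+1$ is made after the final pair has been presented, with $D=I$ and $g=0$.

In step $k$ we choose unit vectors $v,v',q,q'\in\mathbb R^m$ in this order. At each choice, let $\mathcal V$ be the span of $e$ and all vectors $v,v'$ chosen so far. Let $\mathcal Q$ be the span of $e$ and all vectors $q,q'$ chosen so far. We require the following.

- The vectors $v$ and $v'$ are orthogonal to $\mathcal V$, to $D_N^2\mathcal V$, to $g_N$, to all earlier answers $u$, and to the $N$-parts of all points presented so far.
- The vectors $q$ and $q'$ are orthogonal to $\mathcal Q$, to $D_B^{-2}\mathcal Q$, to $D_B^{-2}g_B$, to all earlier answers $w$, and to the $B$-parts of all points presented so far.

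Each choice is subject to at most $2(2S+2)+1+S+2(T+1)\le7S+7$ linear conditions, so it is possible. Write $\varphi=\varphi_{k-1}$ and $\psi=\psi_{k-1}$, set

$$H_k=H_{k-1}+q(\varphi+v)^T+(\psi+q')v'^T,\tag{17}$$

and answer the solve using $H_k$.

Inductively, $\varphi$ and the range of $H_{k-1}^T$ lie in $\mathcal V$ as it stood before step $k$. Likewise $\psi$ and the range of $H_{k-1}$ lie in $\mathcal Q$. Define

$$\alpha=v^TD_N^2v,\qquad\alpha'=v'^TD_N^2v',\qquad\beta=q^TD_B^{-2}q,\qquad\beta'=q'^TD_B^{-2}q',$$

$$\chi=\varphi^Tu,\qquad\chi'=\psi^Tw.$$

Multiply the second equation of (16) by $v^T$ and $v'^T$, and the first by $q^TD_B^{-2}$ and $q'^TD_B^{-2}$. The orthogonality conditions leave

$$v^Tu=-\alpha\,q^Tw,\qquad v'^Tu=-\alpha'(\chi'+q'^Tw),\qquad q^Tw=\beta(\chi+v^Tu),\qquad q'^Tw=\beta'\,v'^Tu.$$

Therefore

$$v^Tu=-\frac{\alpha\beta\chi}{1+\alpha\beta},\qquad q^Tw=\frac{\beta\chi}{1+\alpha\beta},\qquad v'^Tu=-\frac{\alpha'\chi'}{1+\alpha'\beta'},\qquad q'^Tw=-\frac{\alpha'\beta'\chi'}{1+\alpha'\beta'}.\tag{18}$$

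Let $\tilde u$ be the orthogonal projection of $u$ onto $\operatorname{span}\{v,v'\}$, and let $\zeta=\|\tilde u\|$. If $\chi=0$, put $\varphi_k=\varphi$ and $\lambda_k=1$. Otherwise $\zeta>0$ by (18), and we put

$$\varphi_k=\frac{\zeta\varphi-(\chi/\zeta)\tilde u}{\sqrt{\chi^2+\zeta^2}},\qquad\lambda_k=\frac{\zeta}{\sqrt{\chi^2+\zeta^2}}.$$

Define $\zeta'$, $\psi_k$ and $\lambda_k'$ in the same way from $\psi$, $w$, $q$, $q'$ and $\chi'$.

Then $\varphi_k$ is a unit vector orthogonal to the first $k$ answers $u$, and $\psi_k$ is a unit vector orthogonal to the first $k$ answers $w$. The numbers

$$\pi_k=\mu_0\,\varphi_k^Te,\qquad\pi_k'=\mu_0\,\psi_k^Te$$

satisfy $\pi_0=\pi_0'=\sqrt m\,\mu_0$, $\pi_k=\lambda_k\pi_{k-1}$ and $\pi_k'=\lambda_k'\pi_{k-1}'$.

Finally, put $H=H_{S+1}$. Each increment in (17) has norm at most $2\sqrt2$, so $\|H_k\|\le2\sqrt2(S+1)\le m$ for all $k$.

**Lemma 12.** *All answers are correct for $H$. A feasible pair of $\mathrm{LP}(H,\mu_0)$ that is presented after $k-1$ solves satisfies*

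$$\Delta_P(x)\ge\pi_{k-1}/2,\qquad\Delta_D(y)\ge\pi_{k-1}'/2.$$

**Proof.** The increment in (17) annihilates every earlier $u$, and its transpose annihilates every earlier $w$. Earlier answers therefore remain correct.

Let $v,v',q,q',\varphi,\psi$ belong to step $k$. Put $d=x-x^0$ and $f=y-y^0$. Feasibility means that $d_B+Hd_N=0$ and $f_N=H^Tf_B$. In steps $k$ and later, all vectors of type $v,v'$ are orthogonal to $d_N$ and $f_N$, and all vectors of type $q,q'$ are orthogonal to $d_B$ and $f_B$. Expanding $H$ by (17) gives

$$0=q^T(d_B+Hd_N)=\varphi^Td_N,\qquad0=v'^Tf_N=f_B^THv'=\psi^Tf_B.$$

Hence $\varphi^Tx_N=\pi_{k-1}$ and $\psi^Ty_B=\pi_{k-1}'$. By (14),

$$\Delta_P(x)\ge\tfrac12\|x_N\|_1\ge\tfrac12\varphi^Tx_N.$$

The dual bound follows in the same way. $\square$

**Lemma 13.** *Suppose that the scaling of solve $k$ satisfies $0<\sigma\le D_{ii}/D_{jj}\le1$ for all $i\in N$ and $j\in B$. Then*

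$$\min\{\lambda_k,\lambda_k'\}\ge\sigma^2/3,\qquad\lambda_k\lambda_k'\ge\sigma^2/8.$$

**Proof.** The products $\alpha\beta$, $\alpha'\beta'$ and $\alpha'\beta$ lie in $[\sigma^2,1]$. By (18),

$$\zeta\ge\tfrac12\sigma^2|\chi|,\qquad\zeta'\ge\tfrac12\sigma^2|\chi'|,\qquad\zeta\zeta'\ge\tfrac14\alpha'\beta|\chi\chi'|\ge\tfrac14\sigma^2|\chi\chi'|.$$

If $\chi\ne0$, then $\lambda_k\ge\min\{1,\zeta/|\chi|\}/\sqrt2$, and similarly for $\lambda_k'$. Both numbers are thus at least $\sigma^2/(2\sqrt2)$, which proves the first bound.

If $\zeta\ge|\chi|$ or $\zeta'\ge|\chi'|$, one of the two numbers is at least $1/\sqrt2$, and their product is at least $\sigma^2/4$. In the remaining case,

$$\lambda_k\lambda_k'\ge\frac{\zeta\zeta'}{2|\chi\chi'|}\ge\frac{\sigma^2}8.\qquad\square$$

**Proposition 14.** *If $D_t$ satisfies (15), then the hypothesis of Lemma 13 holds for $D_t$ with $\sigma=\mu_t/(4n^2\Gamma^2)$.*

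**Proof.** Write $\mu=\mu_t$, and let $i\in N$ and $j\in B$. Applying (1) to the central pair and $(x^*,y^*)$ gives $x_i(\mu)\le2n\mu$ and $y_j(\mu)\le2n\mu$. Applying it to the central pair and $(x^0,y^0)$ gives $x_j(\mu)\le2n$ and $y_i(\mu)\le2n$. Since $X(\mu)y(\mu)=\mu e$, we obtain

$$\frac{\mu}{4n^2}\le\frac{x_i(\mu)}{x_j(\mu)}\le4n^2\mu.$$

Now use (15) and $4n^2\Gamma^2\mu_0\le1$. $\square$

**Proof of Theorem 11.** Let $R_t$ denote the value after $t$ iterations of $\min\{\pi_k,\pi_k'\}$ in case (i), and of $(\pi_k\pi_k')^{1/2}$ in case (ii). The sequence $R_t$ is nonincreasing, and $R_0\ge\mu_0$.

In both cases, Lemma 12 and (15) give $R_{t-1}\le2\Gamma\mu_t$. By Proposition 14, Lemma 13 applies to $D_t$ with $\sigma=3R_{t-1}/C$. Since $R_t$ is nonincreasing, it applies with this $\sigma$ to all earlier scalings as well.

In case (i), each solve of iteration $t$ multiplies $\min\{\pi_k,\pi_k'\}$ by at least $\sigma^2/3\ge(R_{t-1}/C)^2$. Hence

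$$R_t/C\ge(R_{t-1}/C)^{2s_t+1}.$$

In case (ii), each solve multiplies $(\pi_k\pi_k')^{1/2}$ by at least $\sigma/\sqrt8\ge R_{t-1}/C$. Hence

$$R_t/C\ge(R_{t-1}/C)^{s_t+1}.$$

By Lemma 12, the final pair has $\min\{\Delta_P,\Delta_D\}\ge R_T/2$ in case (i), and $x^Ty\ge(\pi_S+\pi_S')/2\ge R_T$ in case (ii). Iterating the two recurrences completes the proof. $\square$

Part (ii) with $T=1$ and $s_1=r+1$ shows that the exponent $r+2$ of [3] cannot be raised, uniformly over this family, by any two-sided choice of corrections. Part (i) is attained by our method.

**Corollary 15.** *Let $s_1=\dots=s_T=s$ and $\Gamma=8n$. Put $K_0=1024\,n^{7/2}$, and let $\mu_0\le1/(2K_0)$. On every $\mathrm{LP}(H,\mu_0)$, the $T$ fast steps of one cycle with $r=s-1$ form a one-sided run, and the last iterate satisfies*

$$\Delta_P(x)\le2n\,(K_0\mu_0)^{(2s+1)^T}.$$

*Thus, for $m\ge7sT+8$ and $\mu_0\to0$, the best exponent that a one-sided black-box method can guarantee for the primal error on this family is exactly $(2s+1)^T$.*

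**Proof.** On this family $\omega\le8n^3$, so $K\le K_0$. The starting point is central, so $p=0$ without a solve. The first step uses the scaling $X^0$, and each later step uses the current iterate $x$. By Theorem 4, these points satisfy $\delta(x,\mu)\le1/2$. Lemma 3(i) and the discussion after (15) show that presenting $(x,y^0)$ gives a one-sided run. The error bound follows from (12) and the upper bound in (13). Theorem 11(i) gives the matching lower bound. $\square$

**Remark 16.** Theorem 11 concerns estimates that are uniform over a family of problems. It does not limit the asymptotic rate on one fixed problem. It also does not apply to methods that use the entries of $A$ directly or that choose scalings violating (15). Finite termination procedures are of these kinds.

## References

[1] N. Aronszajn, Theory of reproducing kernels, *Transactions of the American Mathematical Society* 68 (1950) 337–404.

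[2] S. Mehrotra, Quadratic convergence in a primal–dual method, *Mathematics of Operations Research* 18 (1993) 741–751.

[3] S. Mehrotra, Asymptotic convergence in a generalized predictor–corrector method, *Mathematical Programming* 74 (1996) 11–28.

[4] S. Mehrotra and Y. Ye, Finding an interior point in the optimal face of linear programs, *Mathematical Programming* 62 (1993) 497–515.

[5] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080 (2026).

[6] A.S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* 8 (1992) 153–175.

[7] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[8] Yu. Nesterov and L. Tunçel, Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems, *SIAM Journal on Optimization* 26 (2016) 139–170.

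[9] F.A. Potra and J. Stoer, On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP, *SIAM Journal on Optimization* 20 (2009) 1333–1363.

[10] C. Roos and J.-Ph. Vial, A polynomial method of approximate centers for linear programming, *Mathematical Programming* 54 (1992) 295–305.

[11] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, New York, 1986).

[12] J. Stoer, M. Wechs and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Mathematics of Operations Research* 23 (1998) 832–862.

[13] R.A. Tapia and Y. Zhang, An optimal-basis identification technique for interior-point linear programming algorithms, *Linear Algebra and Its Applications* 152 (1991) 343–363.

[14] S.A. Vavasis and Y. Ye, A primal–dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* 74 (1996) 79–120.

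[15] S.J. Wright and Y. Zhang, A superquadratic infeasible-interior-point method for linear complementarity problems, *Mathematical Programming* 73 (1996) 269–289.

[16] Y. Ye, On the finite convergence of interior-point algorithms for linear programming, *Mathematical Programming* 57 (1992) 325–335.

[17] Y. Ye, O. Güler, R.A. Tapia and Y. Zhang, A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, *Mathematical Programming* 59 (1993) 151–162.

[18] G. Zhao and J. Sun, On the rate of local convergence of high-order-infeasible-path-following algorithms for $P_*$-linear complementarity problems, *Computational Optimization and Applications* 14 (1999) 293–307.
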